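# A Polynomial Window Suffices for Sliding-Window UCT with Noisy Rollouts and a Separated Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sliding-window UCT, the selection rule of the decentralized planner SW-MCTS, remembers only its last $\tau$ rollouts. We ask how large $\tau$ must be to plan $D$ steps ahead in a given tree. With deterministic rewards, a tower of exponentials of height $D/2$ can be necessary. We show that noise can make the answer polynomial. Suppose that one path is best by a margin $\Delta$, and that every other rollout reaches that path's mean with probability at least $\eta$. For any fixed exploration constant, a window polynomial in $D$, the branching factor $K$, $1/\Delta$ and $\ln(1/\eta)$ then suffices. After a singly exponential burn-in, the expected fraction of suboptimal rollouts is $O(KD\ln\tau/(\Delta^2\tau))$, which is tight for constant $\Delta$. Noise alone does not achieve this: without the window, the tower remains. We also obtain an equilibrium guarantee for a simplified team protocol with strict best replies and lossy broadcasts.

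**Index Terms**—Monte-Carlo Tree Search, Sliding Window, Stochastic Stability, Multi-Agent Systems

## 1 Introduction

Nguyen et al. [1] proposed SW-MCTS for robots that collect data in a changing environment. Each robot runs the UCT rule [2] on the statistics of its last $\tau$ iterations. Their analysis tunes $\tau$ to the number of changes, and the planner is meant for horizons of any length. However, the window is also the only place where the selection rule stores what it has learned. This raises a different tuning question: *how long a window does a planning horizon $D$ require?*

The known evidence is discouraging. On deceptive trees, UCT needs a tower of $\Omega(D)$ exponentials of iterations to reach the best path [3], [4]. One would expect a rule that keeps only $\tau$ samples to need a window just as long.

We show that this expectation fails when rollouts are sufficiently noisy. A few lucky rollouts can guide the search to the best path, and forgetting gives them repeated opportunities to do so. Dislodging the best path takes far more bad luck. Our results hold for every fixed exploration constant.

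- **A polynomial window suffices (Theorem 1).** Assume that one path is best by a margin $\Delta$, and that other rollouts reach its mean with probability at least $\eta$. A window polynomial in $K$, $D$, $1/\Delta$ and $\ln(1/\eta)$ then identifies this path in singly exponential time. This holds from any initial window content, and hence again after every change in the environment.
- **The long-run error is determined (Theorem 1 and Proposition 1).** Under the same conditions, on a complete $K$-ary tree with constant $\Delta$, the long-run fraction of suboptimal rollouts is $\Theta(KD\ln\tau/\tau)$.
- **Teams reach equilibrium (Theorem 2).** Consider a static mission with strict best replies, randomly perturbed scores, and one lossy single-path broadcast per agent and window. With a polynomial window, the team is eventually at a Nash equilibrium with high probability. No bound on the number of changes caused by teammates is assumed.
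- **Both ingredients are needed (Theorem 3).** On one family of trees, removing either the noise or the window restores the tower.

Section 2 discusses earlier work. Sections 3 and 4 define the model and the algorithm. Section 5 gives the guarantees, Section 6 compares them with the baselines, and Section 7 concludes. Proofs are in the appendices.

## 2 Background and Related Work

Coquelin and Munos [3] introduced the chain example behind the tower lower bound. Orseau and Munos [4] repaired its proof for rewards in $[0,1]$. They also proved doubly exponential bounds for UCT with a polynomial bonus and for the AlphaZero rule. These examples are deterministic and involve no forgetting, and Theorem 3 adapts their recursion. Singly exponential guarantees are known for other algorithms, such as UCB run directly on the leaves [3], with a better exponent than ours. We know of no earlier guarantee of this kind for the logarithmic UCT index.

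Garivier and Moulines [6] analyzed sliding-window and discounted UCB for bandits. Best et al. [7] applied discounting to decentralized tree search, and [1] replaced the discount by a window. The bound in [1] is asymptotic and uses a window that grows with time. Its proof follows the concentration argument of [2], which Shah et al. [5] showed to be incomplete. We use neither result.

Feldman and Domshlak [8] discard old samples in a stationary problem, to reduce the bias of a different planner. Kveton et al. [9] use artificial rewards to drive exploration in bandits. Czechowski and Oliehoek [10] obtain equilibria in decentralized MCTS when agents adapt one at a time and each search is run to optimality.

Our proof combines two classical ideas. One is the change of measure of Lai and Robbins [11], used here for an upper bound. The other is the comparison between the costs of entering and leaving a state, from the theory of stochastic stability [12], [13]. The new step is a change of measure that removes deception one level at a time while altering only $o(\tau)$ rewards.

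## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

The paths of an agent are the leaves of a rooted tree of depth at most $D$, with at most $K$ children per node. At iteration $t$ the agent selects a leaf $p_t$ and receives a reward $r_t\in[0,1]$. Let $\mathcal F_t$ be the history up to and including the choice of $p_t$, and let $\bar r_t=\mathbb E[r_t\mid\mathcal F_t]$. Fix $\Delta,\eta\in(0,1]$.

**Assumption 1. (Separation)** There are a nonempty set $\mathcal G$ of leaves and a level $\mu\in[\Delta,1]$ such that $\bar r_t\ge\mu$ if $p_t\in\mathcal G$, and $\bar r_t\le\mu-\Delta$ otherwise.

**Assumption 2. (Lucky rollouts)** If $p_t\notin\mathcal G$, then $\mathbb P(r_t\ge\mu\mid\mathcal F_t)\ge\eta$.

An iteration is *good* if $p_t\in\mathcal G$, and *bad* otherwise. Subject to the two assumptions, reward laws may depend arbitrarily on the past, for example through the actions of teammates. The pair $(\mathcal G,\mu)$ may change at $\Upsilon$ deterministic times unknown to the agent, called *breakpoints*.

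Assumption 2 holds for Bernoulli rewards with means at least $\eta$. An agent can also enforce it by *dithering*, that is, by replacing each score with 1 independently with probability $\eta$. This multiplies all gaps between means by $1-\eta$.

A node is *live* if its subtree contains a leaf of $\mathcal G$. An *exit* is a non-live child of a live node, so each bad iteration takes exactly one exit. Let $A\ge1$ bound the number of exits at all times. There are at most $(K-1)D|\mathcal G|$ exits, and no more exits than leaves. Put $h=1$ if $\mathcal G$ is always a single leaf, and $h=D$ otherwise.

### 3.2 Problem Formulation

**Problem 1.** *(Window needed for a planning horizon)* How large must a fixed window be, as a function of $D$, for bad iterations to become rare, and how long does this take?

## 4 The Sliding Window MCTS Algorithm

### 4.1 Sliding Window UCT

The window at iteration $t$ is $W_t=\{s\ge1:t-\tau\le s<t\}$. Let $N_t(j)$ count the iterations in $W_t$ that pass through node $j$, and let $X_t(j)$ be their average reward. At node $i$, SW-UCT selects a child $j$ maximizing

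$$U_t(j)=X_t(j)+c\sqrt{\frac{\ln N_t(i)}{N_t(j)}},\tag{1}$$

with $U_t(j)=+\infty$ if $N_t(j)=0$. This is the rule of [1] with $c=\sqrt2\,C_p>0$. Ties are broken by any rule based on the agent's own past and private randomness.

As in [3], [4], the tree is given in advance, and (1) is applied all the way to a leaf. We do not model node-by-node expansion. With uniform tie-breaking, the descent becomes a random rollout once it leaves the nodes present in the window.

### 4.2 Team Protocol

There are $M$ agents, each with its own tree. The objective $\mathcal R$ is a monotone submodular function of the chosen paths with values in $[0,1]$, such as the fraction of sensors covered. Let $\hat p$ be the profile of the most recently delivered announcements, initially arbitrary.

Agent $m$ runs SW-UCT and scores a path $p$ by its marginal contribution $\mathcal R(p,\hat p_{-m})-\mathcal R(\hat p_{-m})$, dithered with probability $\eta\le1/2$. Every $\tau$ iterations, each agent broadcasts the path that it sampled most often in those iterations. Independently of everything else, a broadcast reaches all teammates with probability $\rho\in(0,1)$ and is otherwise lost. This simplifies the exchange in [1] to a single announced path.

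## 5 Theoretical Bounds on SW-MCTS Performance

### 5.1 Upper Bound on SW-UCT

Define

$$\beta=\frac1{1+2c^2},\qquad \Lambda=160(1+c^2)\,\frac{AD^3}{\Delta^2}\,\ln\frac e\eta\;\tau^\beta\ln\tau .$$

Throughout this subsection we require

$$\tau\ge3,\qquad \Delta^3\tau\ge1024\,\Lambda.\tag{2}$$

Since $\beta<1$, this holds for every $\tau\ge\tau_0$, where

$$\tau_0=\tilde O\Big(\big(AD^3\Delta^{-5}\ln(e/\eta)\big)^{1+1/(2c^2)}\Big).$$

Here $\tilde O$ hides logarithmic factors and constants that depend on $c$.

A *block* consists of $\tau$ consecutive iterations. It is *settled* if

- **(S1)** it contains at most $\Delta\tau/8$ bad iterations, and
- **(S2)** every interval $I$ in it satisfies $\sum_{s\in I,\ s\text{ good}}(\bar r_s-r_s)\le\Delta\tau/8$.

The next two lemmas concern periods without breakpoints, under Assumptions 1 and 2 and condition (2). Both hold conditionally on any history preceding the first block that they mention.

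**Lemma 1. (Entry)** The last of $D+1$ consecutive blocks is settled with probability at least $e^{-\Lambda}$.

The idea is to compare the true rewards with ones in which deeper exits pay more. Such a tree is not deceptive, so its exits are rarely taken. Because they are rarely taken, few lucky rollouts are needed to imitate it. Stale samples may still favor an exit for a long time, so the imitation starts at the bottom and climbs one level per block.

**Lemma 2. (Retention)** For consecutive blocks $B,B'$, the probability that $B$ is settled and $B'$ is not is at most $e^{-\Delta^3\tau/256}$.

The exponent in Lemma 1 is sublinear in $\tau$, while the exponent in Lemma 2 is linear. This yields the main result.

**Theorem 1.** Under Assumptions 1 and 2 and condition (2), SW-UCT has the following properties.

(i) Fix any time at least $e^{2\Lambda}$ iterations after the start and after the latest breakpoint. With probability at least $1-e^{-\Delta^3\tau/512}$, at least $7/8$ of the last $\tau$ iterations are good.

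(ii) For every $T$, the expected number of bad iterations among the first $T$ is at most

$$(\Upsilon+1)\,e^{2\Lambda}+19(1+c^2)\,\frac{Ah^2}{\Delta^2}\cdot\frac{T\ln\tau}{\tau}.$$

We make two observations about a unique best path, for which $h=1$ and we may take $A=KD$.

- *Window and burn-in.* The threshold $\tau_0$ is polynomial, although the tree may have $K^D$ leaves. The burn-in $e^{2\Lambda}$ is at most $e^{\tau/512}$. After it, the most sampled path in the window is the best one, except with probability exponentially small in $\tau$.
- *Amount of noise.* The threshold depends on $\eta$ only through $\ln(1/\eta)$. Dithering with probability $2^{-D}$ already gives a polynomial window.

The second term in (ii) has the right dependence on $K$, $D$ and $\tau$.

**Proposition 1.** Let $\mathcal G$ be a fixed single leaf of the complete $K$-ary tree of depth $D$. For any rewards and any $\tau\ge3$, whether or not (2) holds, every $2\tau$ consecutive iterations include at least

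$$\min\Big\{\frac\tau2,\ \Big(\frac c{1+c}\Big)^2(K-1)D\ln\frac\tau2\Big\}$$

bad ones.

Separation can be dropped if the window is allowed to be polynomial in the size of the tree.

**Corollary 1.** Suppose that the tree has $L$ leaves with fixed means, the largest being $\mu^*$, and that always $\mathbb P(r_t=1\mid\mathcal F_t)\ge\eta$. For each $\varepsilon\in(0,1)$, a window polynomial in $L$, $D$, $1/\varepsilon$ and $\ln(1/\eta)$ gives $\liminf_T\frac1T\sum_{t\le T}\mathbb E r_t\ge\mu^*-2\varepsilon$.

### 5.2 Upper Bound on SW-MCTS

**Assumption 3. (Strict best replies)** The objective $\mathcal R$ does not change over time. For each agent and each choice of its teammates' paths, one of its paths gives a value of $\mathcal R$ at least $2\Delta$ above all its other paths, where $\Delta\le1/2$.

Take $A=KD$ in $\Lambda$, and put

$$\Lambda'=\Big(M+\frac1\Delta\Big)\Big(\Lambda+M(D+1)\ln\frac1{\rho(1-\rho)}\Big).$$

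**Theorem 2.** Run the protocol of Section 4.2 under Assumption 3, with $\tau\ge3$ and $\Delta^3\tau\ge1024\Lambda'$. For every $k\ge e^{2\Lambda'}$, the paths broadcast after the $k$-th block form a pure Nash equilibrium of $\mathcal R$ with probability at least $1-e^{-\Delta^3\tau/512}$. They then attain at least half of the optimal value.

For fixed $c$ and $\rho$, the required window is polynomial in $M$, $K$, $D$, $1/\Delta$ and $\ln(1/\eta)$.

## 6 Assessment Against the Baselines

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. Define a binary tree $\mathcal T_H(z)$ of depth $D=2H$, with a spine $v_0,\dots,v_H$ starting at the root, as follows. Put $x_d=\frac12-\frac d{4H}$.

- For $d<H$, the children of $v_d$ are $v_{d+1}$ and a leaf $a_d$ of mean $x_d$.
- The node $v_H$ is the root of a complete binary tree of depth $H$. Its leaves have mean $x_H=1/4$, except for one leaf $z$ of mean $3/4$.

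With Bernoulli rewards, Theorem 1 applies with $\mathcal G=\{z\}$, $\Delta=\eta=1/4$ and $A=D$.

**Theorem 3.** Fix $c>0$ and a tie-breaking rule, and let $H$ be sufficiently large.

(i) *No noise.* If rewards equal their means and $\tau<\mathrm{tow}(H)$, then for every $z$, SW-UCT never samples $z$ twice within $\tau+1$ consecutive iterations.

(ii) *No window.* If rewards are independent Bernoulli variables and $\tau=\infty$, then for some $z$ the probability of sampling $z$ by time $\mathrm{tow}(H)$ is $o(1)$ as $H\to\infty$.

Resetting the search at fixed times does not help, because (ii) applies to each run. Table 1 summarizes the comparison.

**TABLE 1: Behavior on $\mathcal T_H(z)$ for the worst $z$.**

| Rewards | Forgetting mechanism | Expected share of optimal rollouts |
|---|---|---|
| Deterministic | Window below $\mathrm{tow}(H)$ | At most $1/\tau$ in every block |
| Bernoulli | None, or resets at fixed times | $o(1)$ up to time $\mathrm{tow}(H)$ |
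| Bernoulli | Suitable window $\mathrm{poly}(H)$ | At least $0.99$ after time $e^{\mathrm{poly}(H)}$ |

## 7 Conclusions

The sliding window was introduced to track a changing environment, but it also changes what UCT can solve in a static one. With a unique separated optimum and occasional lucky rollouts, a polynomial window replaces a tower of exponentials by a single exponential. Our constants are large, and the results are not tuning advice for the small windows used in practice. Two questions remain open: the exact exponent of $D$ in the smallest sufficient window, and whether a window polynomial in $K$ and $D$ suffices when exponentially many paths are nearly optimal.

## Appendix A: Three Standard Facts

**Fact 1.** Fix a time $u$, and let $\xi_s\in\{0,1\}$ be $\mathcal F_s$-measurable. Put $C_v=\sum_{s=u}^v\xi_s$ and $S_v=\sum_{s=u}^v\xi_s(r_s-\bar r_s)$. For $x,n>0$, given the history before $u$,

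$$\mathbb P(\exists v:\ C_v\le n,\ S_v\ge x)\le e^{-2x^2/n},\tag{3}$$

$$\mathbb P(\exists v:\ C_v\ge n,\ S_v\ge xC_v)\le e^{-2x^2n}.\tag{4}$$

Both bounds also hold for $-S_v$. Moreover, for $n\ge1$,

$$\mathbb P\big(\exists v:\ C_v\ge1,\ -S_v\ge xC_v+c\sqrt{C_v\ln n}\big)\le\frac{n^{-2c^2}}{2x^2}.\tag{5}$$

*Proof.* By Hoeffding's lemma, $\exp(\pm\theta S_v-\theta^2C_v/8)$ is a supermartingale. The maximal inequality gives (3) with $\theta=4x/n$, and (4) with $\theta=4x$. By (3), the part of the event in (5) with $C_v=l$ has probability at most $e^{-2x^2l}n^{-2c^2}$. Sum over $l\ge1$. ∎

**Fact 2** (cf. [6]). For an integer $n$, a block contains at most $n$ visits to a node $j$ at times when $N_t(j)<n$.

*Proof.* All earlier visits in the same block lie in the current window. ∎

**Fact 3.** Consider consecutive blocks $1,2,\dots$, each marked or unmarked according to the history up to its end. Suppose that, given any history at the start of $\ell$ consecutive blocks, one of them is marked with probability at least $\pi$. Suppose also that $\mathbb P(k\text{ marked},\ k+1\text{ unmarked})\le q$ for all $k$. Then

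$$\mathbb P(k\text{ unmarked})\le(1-\pi)^{\lfloor k/\ell\rfloor}+q\ell/\pi.$$

*Proof.* The first term bounds the probability that blocks $1,\dots,k$ are all unmarked. The probability that the last marked one among them is $k'<k$ is at most $q(1-\pi)^{\lfloor(k-k'-1)/\ell\rfloor}$. Sum over $k'$. ∎

## Appendix B: Proof of Lemma 1

Call the blocks $B_0,\dots,B_D$. Put $\delta=\Delta/D$ and $\lambda_k=\mu-k\delta$ for $0\le k\le D$. An exit whose parent has depth $D-k$ has *level* $k\in\{1,\dots,D\}$. An iteration in $B_b$ is *tilted* if it takes an exit of level $k\le b$.

**Step 1: the change of measure.** For a tilted iteration $t$ of level $k$,

$$\bar r_t\le\mu-\Delta\le\lambda_k<\mu\le\mathbb E[r_t\mid\mathcal F_t,\ r_t\ge\mu].$$

Hence there is an $\mathcal F_t$-measurable $\alpha_t\in[0,1]$ for which

$$L_t=1-\alpha_t+\alpha_t\frac{\mathbf 1\{r_t\ge\mu\}}{\mathbb P(r_t\ge\mu\mid\mathcal F_t)}$$

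satisfies $\mathbb E[L_t\mid\mathcal F_t]=1$ and $\mathbb E[L_tr_t\mid\mathcal F_t]=\lambda_k$. Set $L_t=1$ at all other iterations, and define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\prod_tL_t$.

Under $\mathbb Q$, a tilted iteration of level $k$ has conditional mean $\lambda_k$, and all other conditional means are unchanged. Fact 1 applies under $\mathbb Q$ with these means. If $J$ is the number of tilted iterations, Assumption 2 gives

$$d\mathbb Q/d\mathbb P\le\eta^{-J}.\tag{6}$$

**Step 2: few iterations are tilted.** Fix an exit $a$ of level $k$, its parent $i$, a live child $j$ of $i$, and a time $t\in B_b$ with $b\ge k$. Then $W_t\subseteq B_{b-1}\cup B_b$.

A sample through $j$ in $W_t$ is either good or takes an exit of level at most $k-1\le b-1$, in which case it is tilted. Its $\mathbb Q$-mean is therefore at least $\lambda_{k-1}$. Every sample through $a$ in $W_t$ has $\mathbb Q$-mean at most $\lambda_k$.

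Let $n_0=\lceil16(1+c^2)\delta^{-2}\tau^\beta\ln\tau\rceil$, and suppose that iteration $t$ takes $a$ with $N_t(a)\ge n_0$. The bonus of $a$ is then at most $\delta/4$. Also $N_t(i)\ge n_0$, and $N_t(j)\ge1$ because $U_t(j)\le U_t(a)<\infty$. Hence

$$X_t(a)\ge\lambda_k+\frac\delta4\qquad\text{or}\qquad X_t(j)+c\sqrt{\frac{\ln n_0}{N_t(j)}}\le\lambda_{k-1}-\frac\delta2.$$

By (4), the first case has $\mathbb Q$-probability at most $e^{-n_0\delta^2/8}\le\tau^{-2}$. By (5), the second has $\mathbb Q$-probability at most $2\delta^{-2}n_0^{-2c^2}\le2\delta^{-2}\tau^{\beta-1}$, since $2c^2\beta=1-\beta$.

Together with Fact 2, this bounds the expected number of visits to $a$ in $B_b$ by

$$n_0+1+2\delta^{-2}\tau^\beta\le20(1+c^2)\delta^{-2}\tau^\beta\ln\tau.$$

Let $Z$ be $A$ times the right side, so that $\Lambda=8DZ\ln(e/\eta)$. Then $\mathbb E_{\mathbb Q}J\le DZ$. Every bad iteration of $B_D$ is tilted, so their expected number is at most $Z$.

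**Step 3: returning to $\mathbb P$.** By Markov's inequality, $\mathbb Q(J>8DZ)\le1/8$. Likewise, $B_D$ violates (S1) with $\mathbb Q$-probability at most $8Z/(\Delta\tau)\le1/8$, by (2).

Good iterations are not tilted. Applying (3) at each starting point shows that $B_D$ violates (S2) with $\mathbb Q$-probability at most $\tau e^{-\Delta^2\tau/32}\le1/8$.

The event $E=\{B_D\text{ settled},\ J\le8DZ\}$ thus has $\mathbb Q(E)\ge1/2$. By (6),

$$\mathbb P(E)\ge\tfrac12\,\eta^{8DZ}\ge e^{-\Lambda}.\qquad∎$$

## Appendix C: Proof of Lemma 2

Put

$$Y_t=\frac1\tau\sum_{s\in W_t,\ s\text{ good}}r_s,\qquad n_1=\lceil16(1+c^2)h^2\Delta^{-2}\ln\tau\rceil.$$

**Claim.** If $Y_t\ge\mu-\Delta/2$ and iteration $t$ takes an exit $a$ with $N_t(a)\ge n_1$, then $X_t(a)\ge\mu-3\Delta/4$.

Every node on the route to $a$ has count at least $n_1$, so each selected child down to $a$ has bonus at most $\Delta/(4h)$.

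If $\mathcal G$ is a single leaf, all good samples pass through the live sibling $j$ of $a$. Thus $X_t(a)+\Delta/4\ge U_t(a)\ge X_t(j)\ge Y_t$.

Otherwise $h=D$. The average of a node $i$ is a convex combination of the averages of its visited children. Its selected child $j$ therefore has $U_t(j)\ge X_t(i)$, and so $X_t(j)\ge X_t(i)-\Delta/(4D)$. The root has average at least $Y_t$, and $a$ has depth at most $D$. This proves the claim.

Now, by (3), $B'$ violates (S2) with probability at most $\tau e^{-\Delta^2\tau/32}$. It remains to treat the event that $B$ is settled and $B'$ satisfies (S2) but violates (S1).

Let $t^*$ be the first time at which the number of bad iterations in $B'$ exceeds $\Delta\tau/8$. For $t\in B'$ with $t\le t^*$, the window is a suffix of $B$ followed by a prefix of $B'$. Each part has at most $\Delta\tau/8$ bad iterations and obeys (S2). Hence

$$\tau(\mu-Y_t)\le\#\{s\in W_t\text{ bad}\}+\sum_{s\in W_t,\ s\text{ good}}(\bar r_s-r_s)\le\frac{\Delta\tau}2.\tag{7}$$

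Let $\mathcal A$ be the set of exits taken more than $n_1$ times in $B'$ up to and including $t^*$. For $a\in\mathcal A$, let $t_a$ be the last of these visits. Then $N_{t_a}(a)\ge n_1$, and the claim gives $X_{t_a}(a)\ge\mu-3\Delta/4$. Since $An_1\le\Lambda\le\Delta\tau/16$,

$$\sum_{a\in\mathcal A}N_{t_a}(a)\ge\frac{\Delta\tau}8-An_1\ge\frac{\Delta\tau}{16}.$$

Select iteration $s$ if it takes some $a\in\mathcal A$ and lies in $W_{t_a}$. At least $\Delta\tau/16$ iterations are selected, and on average their rewards exceed their conditional means by at least $\Delta/4$.

There are at most $(\tau+1)^A$ possible values of $(\mathcal A,(t_a))$. For each fixed value, the selection of $s$ is $\mathcal F_s$-measurable, so (4) bounds the probability of this deviation by $e^{-\Delta^3\tau/128}$. The total probability is at most

$$\big(\tau+(\tau+1)^A\big)e^{-\Delta^3\tau/128}\le e^{\Lambda-\Delta^3\tau/128}\le e^{-\Delta^3\tau/256}.\qquad∎$$

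## Appendix D: Proofs of Theorem 1, Proposition 1 and Corollary 1

**Theorem 1.** Within a period without breakpoints, mark the settled blocks. By Lemmas 1 and 2, Fact 3 applies with

$$\ell=D+1,\qquad\pi=e^{-\Lambda},\qquad q=e^{-\Delta^3\tau/256}\le e^{-4\Lambda}.$$

The definition of $\Lambda$ gives $4\tau^2\ell\le e^\Lambda$.

(i) Align the blocks so that the last one, block $k$, ends at the given time. Then $\lfloor k/\ell\rfloor\ge\lfloor e^{2\Lambda}/(\tau\ell)\rfloor\ge\tau e^\Lambda$. Block $k$ is unsettled with probability at most

$$e^{-\tau}+\ell e^\Lambda q\le e^{2\Lambda}q\le e^{-\Delta^3\tau/512}.$$

If it is settled, (S1) gives the assertion.

(ii) Divide one period into $n$ blocks and a remainder shorter than $\tau$. Summing Fact 3 shows that the number $V$ of unsettled blocks satisfies $\mathbb EV\le(1+nq)\ell e^\Lambda$.

Call a block *regular* if it and its predecessor in the period are both settled. At most $2V+1$ blocks are not regular. Together with the remainder, they contain in expectation at most

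$$\tau(2\,\mathbb EV+2)\le e^{2\Lambda}+n$$

iterations.

In a regular block, (7) holds at every time. By the claim and Fact 2, its number of bad iterations is at most $An_1$ plus the number of pairs $(t,a)$ with $t$ in the block, $N_t(a)\ge n_1$ and $X_t(a)\ge\mu-3\Delta/4$. For any block after the first, (4) bounds the expected number of such pairs by $A\tau e^{-n_1\Delta^2/8}\le A$.

The period therefore contributes at most

$$e^{2\Lambda}+n(An_1+A+1)\le e^{2\Lambda}+19n(1+c^2)Ah^2\Delta^{-2}\ln\tau.$$

Sum over the at most $\Upsilon+1$ periods. ∎

**Proposition 1.** Suppose that fewer than $\tau/2$ of the $2\tau$ iterations are bad. Some iteration $t$ in the second half is then good. Its window lies within the $2\tau$ iterations and contains more than $\tau/2$ good samples.

Every child selected at time $t$ thus has index at most $1+c\sqrt{2\ln\tau/\tau}\le1+c$. Each of the $(K-1)D$ exits $a$ was passed over, so $N_t(a)\ge1$ and $c\sqrt{\ln(\tau/2)/N_t(a)}\le1+c$. Summing the resulting lower bounds on $N_t(a)$ proves the proposition. ∎

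**Corollary 1.** If every mean is at least $\mu^*-\varepsilon$, there is nothing to prove. Otherwise, list the distinct means in decreasing order. Some two consecutive ones differ by at least $\varepsilon/L$, with the larger one at least $\mu^*-\varepsilon$.

Let $\mu$ be that larger mean, and let $\mathcal G$ consist of the leaves of mean at least $\mu$. Apply Theorem 1(ii) with $\Delta=\varepsilon/L$ and $A=L$. A window of the stated size satisfies (2) and makes the long-run expected fraction of bad iterations at most $\varepsilon$. Each good iteration loses at most $\varepsilon$ in mean. ∎

## Appendix E: Proof of Theorem 2

While $\hat p$ is constant, the searches are conditionally independent. Each satisfies Assumptions 1 and 2, with $\mathcal G$ consisting of its best reply, because dithering leaves a gap of at least $(1-\eta)2\Delta\ge\Delta$.

Mark a block if the profile $\hat p$ in force is an equilibrium and the block is settled for every agent. After a marked block, each agent $m$ broadcasts $\hat p_m$ again, so the profile does not change.

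Couple the process with one in which the profile of block $k$ is always kept for block $k+1$. The two agree through block $k+1$ whenever block $k$ is marked. Lemma 2 and a union bound over the agents therefore give $q=Me^{-\Delta^3\tau/256}$ in Fact 3.

To obtain $\pi$, start from any history and consider phases of $D+1$ blocks. Any prescribed delivery pattern in a phase has probability at least $\omega=(\rho(1-\rho))^{M(D+1)}$.

- *If $\hat p$ is not an equilibrium,* choose an agent $m$ for which $\hat p_m$ is not a best reply. Require that all broadcasts of the phase are lost except the last one of $m$, and that the last block is settled for $m$. By Lemma 1, this has probability at least $\omega e^{-\Lambda}$. It raises $\mathcal R(\hat p)$ by at least $2\Delta$.
- *If $\hat p$ is an equilibrium,* require that all broadcasts are lost and that the last block is settled for every agent. This has probability at least $\omega e^{-M\Lambda}$, and that block is marked.

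At most $1/(2\Delta)$ phases of the first kind can succeed in a row. We may thus take $\ell=(D+1)\lfloor1/\Delta\rfloor$ and $\pi=e^{-\Lambda'}$.

Since $\Lambda'\ge\ln(2\tau)+M\ell$, we have $e^{\Lambda'}\ge2\tau(M\ell+1)$. For $k\ge e^{2\Lambda'}$, Fact 3 bounds the probability that block $k$ is unmarked by

$$e^{-\tau}+M\ell\,e^{\Lambda'-\Delta^3\tau/256}\le e^{2\Lambda'-\Delta^3\tau/256}\le e^{-\Delta^3\tau/512}.$$

The last assertion is Vetta's bound [14]. For an equilibrium $p$ and an optimum $p^*$, monotonicity and submodularity give

$$\mathcal R(p^*)-\mathcal R(p)\le\sum_m\big[\mathcal R(p^*_m,p_{-m})-\mathcal R(p_{-m})\big]\le\sum_m\big[\mathcal R(p)-\mathcal R(p_{-m})\big]\le\mathcal R(p).\qquad∎$$

## Appendix F: Proof of Theorem 3

Put $\gamma=1/(4H)$ and $C=4c^2/\gamma^2$. For a given iteration $t$, write $\nu_d=N_t(v_d)$. Both parts use the following implication:

$$\nu_H\ge4C^2\ \text{ and }\ c\sqrt{\frac{\ln\nu_d}{\nu_{d+1}}}\ge\frac\gamma2\ \text{ for all }d<H\quad\Longrightarrow\quad\nu_0\ge\mathrm{tow}(H).\tag{8}$$

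Indeed, $y_d=\sqrt{\nu_d}$ satisfies $y_d\ge y_H\ge\max\{1,2C\}$, and so $\ln y_d\ge y_{d+1}^2/(2C)\ge y_{d+1}$.

**(i)** Suppose that the statement fails, and let $t$ be the first iteration with $p_t=z$ and $N_t(z)\ge1$. By minimality, $N_t(z)=1$. Every selected child on the route to $z$ has a finite index, so its sibling has a positive count.

Let $j$ be a node of this route strictly below $v_H$, with parent $i$ and sibling $a$. Then

$$X_t(j)=\frac14+\frac1{2N_t(j)},\qquad X_t(a)=\frac14,\qquad N_t(i)\ge2.$$

If $N_t(j)\ge c^{-2}$, the term $1/(2N_t(j))$ is at most the bonus of $j$. In that case $U_t(j)\ge U_t(a)$ gives $N_t(a)\ge N_t(j)/4$.

Going upward from $z$, counts therefore grow by at least 1 at every step, and by a factor of at least $5/4$ once they reach $c^{-2}$. For large $H$,

$$\nu_H\ge(5/4)^{H-\lceil c^{-2}\rceil}\ge\max\{4C^2,1/\gamma\}.$$

On the spine, $X_t(v_{d+1})\le x_{d+1}+1/(2\nu_{d+1})\le x_d-\gamma/2$, whereas $U_t(a_d)\ge x_d$. Each $v_{d+1}$ must thus have a bonus of at least $\gamma/2$. By (8), $\tau\ge\nu_0\ge\mathrm{tow}(H)$, a contradiction.

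**(ii)** First give all leaves below $v_H$ mean $1/4$. Let $n=\lceil2^{H/2}\rceil$, which exceeds $4C^2$ for large $H$. By (4) and (5), outside an event of probability at most

$$H\big(e^{-n\gamma^2/8}+8\gamma^{-2}n^{-2c^2}\big)=o(1),$$

every iteration $t$ with $\nu_H\ge n$ satisfies, for all $d<H$,

$$X_t(v_{d+1})\le x_d-\frac{3\gamma}4,\qquad U_t(a_d)\ge x_d-\frac\gamma4.$$

If such an iteration passes through $v_H$, then (8) gives $t-1=\nu_0\ge\mathrm{tow}(H)$. With probability $1-o(1)$, the node $v_H$ is therefore visited at most $n$ times by time $\mathrm{tow}(H)$.

Averaging over the $2^H$ leaves below $v_H$, some leaf $z$ is sampled by then with probability at most $o(1)+n2^{-H}=o(1)$. Raising the mean of $z$ to $3/4$ does not affect the run before $z$ is first sampled, so the same bound holds on $\mathcal T_H(z)$. ∎
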